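# The price of an unknown variance-stabilizing transform in estimating the fraction of variance explained

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-corrected estimators of explained variance, such as $\hat r^2_{\rm ER}$ of Pospisil and Bair, are applied after a transform that should make trial-to-trial noise Gaussian with constant variance. We ask what can be achieved when a strictly increasing transform of this kind exists but is unknown. Trials are independent, and each of $m$ stimuli is shown $n\ge2$ times. We give a tuning-free estimator that uses only ranks. For every model with bounded standardized predictions, we prove a lower bound that matches its error up to logarithmic factors.

Let $R$ bound the range of the tuning curve in noise standard deviations. When $n$ and $R$ are fixed, the logarithms disappear and the estimator attains the known-transform rate, even with two repeats. However, the price grows quickly with $R$. With $N=mn$ trials and a fixed floor of at most 1 on the signal-to-noise ratio (SNR), the minimax error is $\min\{1,e^{R^2/16}/\sqrt N\}$ up to logarithmic factors. Uniformly consistent estimation then has a sharp threshold at $R\sim\sqrt{8\log N}$. We also find the rate when the SNR floor tends to zero.

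## Author summary

Correcting a model's score for noise requires a scale on which the noise is the same for all stimuli. For continuous responses that are Gaussian on some scale, we show that the scale can be learned from how repeated trials interleave when sorted. Noise acts as the ruler that measures distances between expected responses. Where responses to different stimuli fail to overlap, this ruler is missing and no method can replace it. A very clean recording can therefore leave the quality of a model undetermined.

## Introduction

Trial-to-trial variability lowers the correlation between a model and a measured tuning curve. Building on earlier corrections [1, 2], Pospisil and Bair [3] proposed an estimator of $r^2_{\rm ER}$, the squared correlation between the model and the expected responses. They proved it consistent as the number of stimuli grows, and recommended the SNR as a measure of recording quality.

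Their analysis starts after the variance has been stabilized. For an unknown mean-variance relationship they suggest the Box-Cox technique [4], but they do not analyze this step. It matters for two reasons. First, $r^2_{\rm ER}$ is defined on the stabilized scale, so an error in the transform changes the target. Second, the transform must be learned alongside one unknown mean for every few observations, a setting in which maximum likelihood can be inconsistent [5].

Here we determine how far their guarantee can be extended if we keep independent Gaussian noise and leave the strictly increasing transform unspecified. We construct an estimator for this problem and show that, for bounded standardized predictions, its worst-case error cannot be improved by more than logarithmic factors.

## Results

We begin with the model and an example of what can go wrong. We then define the estimator, bound its error for each tuning curve, and give the minimax rate. A comparison with earlier work closes the section. All proofs are in Materials and methods.

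### Dependence of $r^2_{\rm ER}$ on the transform

The response to repeat $j$ of stimulus $i$ is

$$Y_{ij}=g(Z_{ij}),\qquad Z_{ij}=\mu_i+\varepsilon_{ij},\qquad \varepsilon_{ij}\ \text{independent } N(0,1).\tag{1}$$

The tuning curve $\mu$ and the strictly increasing function $g$ are unknown. The noise variance has been absorbed into $g$, and the distribution of the data determines $\mu$ up to a shift. Throughout, $m\ge3$, $n\ge2$, $N=mn$, and $R\ge4$ is an upper bound on $\max_i\mu_i-\min_i\mu_i$.

The model predictions $\nu_i$ are fixed and standardized to mean 0 and mean square 1. We put $b=\max_i|\nu_i|$. As in [3], for nonconstant $\mu$,

$$\mathrm{SNR}=\frac1m\sum_i(\mu_i-\bar\mu)^2,\qquad r^2_{\rm ER}=\frac{\big(\frac1m\sum_i\nu_i\mu_i\big)^2}{\mathrm{SNR}}.\tag{2}$$

Consider three groups of 120 stimuli, four repeats, and a model that predicts a raised response to the third group only. One neuron has expected responses $(0,10,100)$ to the three groups, and another has $(0,90,100)$. Both have SNR near 2022, and their values of $r^2_{\rm ER}$ are $0.99$ and $0.33$.

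For each neuron, choose $g$ to send the $l$th level plus $e$ to $10l+e$ whenever $|e|\le4.5$. Given the same noise, the neurons then produce identical data unless some $|\varepsilon_{ij}|$ exceeds 4.5. That has probability below 1%.

### A rank-based estimator

Given positive gaps $x_1,\dots,x_{N-1}$, assign the score $x_1+\dots+x_{k-1}$ to the $k$th smallest response. Let $\hat\sigma^2(x)$ be the pooled within-stimulus sample variance of these scores. Define

$$\hat x=\arg\max_{x>0}\ \sum_k(\log x_k-x_k)-\frac N2\hat\sigma^2(x).\tag{3}$$

For a pair $p$ of repeats of one stimulus, let $a_p\in\{0,1\}^{N-1}$ indicate the gaps between its two responses. Then $N\hat\sigma^2(x)=x^TAx$, where $A=\frac1{n-1}\sum_pa_pa_p^T$. The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity. Its unique maximizer solves

$$1/\hat x_k=1+(A\hat x)_k.\tag{4}$$

To see why this works, add up the lengths of the pairs that straddle a level $z$ on the true scale, and divide by $n-1$. The result is

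$$S(z)=\frac n{n-1}\sum_{ij}(Z_{ij}-\bar Z_i)\mathbf 1\{Z_{ij}>z\},\qquad \mathrm E S(z)=\lambda(z):=n\sum_i\varphi(z-\mu_i),\tag{5}$$

where $\varphi$ is the standard normal density. Now $\lambda(z)$ is also the expected number of responses per unit length at $z$. Neighboring responses are therefore about $1/S(z)$ apart, and Eq 4 asks for scores with the same property. The added 1 keeps gaps finite where no pair straddles them.

Let $\hat Z_{ij}$ be the scores given by $\hat x$, with stimulus means $\hat Z_{i\cdot}$ and grand mean $\hat Z_{\cdot\cdot}$. We apply the formula of [3] to them:

$$\hat r^2_{\rm rank}=\frac{\big(\frac1m\sum_i\nu_i\hat Z_{i\cdot}\big)^2-\hat\sigma^2(\hat x)/N}{\frac1m\sum_i(\hat Z_{i\cdot}-\hat Z_{\cdot\cdot})^2-(m-1)\hat\sigma^2(\hat x)/N}.\tag{6}$$

We clip the result to $[0,1]$, and use 0 if the denominator is not positive. Neither $R$ nor the SNR is an input.

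### Accuracy for a given tuning curve

Let $G(z)$ be the fraction of stimuli with $\mu_i\le z$. Define the bottleneck of the tuning curve by

$$H=\sup_z\frac{N\,G(z)(1-G(z))}{1+\lambda(z)}.\tag{7}$$

It is large when a rarely visited response level separates two sizeable groups of stimuli. Below, $c$ and $C$ are positive absolute constants unless stated otherwise.

**Theorem 1.** *Under Eq 1, with probability at least $1-1/N$,*

$$\min_{a\in\mathbb R}\sum_{ij}(\hat Z_{ij}-Z_{ij}-a)^2\le(R+\log N)^C(1+H),\tag{8}$$

$$|\hat r^2_{\rm rank}-r^2_{\rm ER}|\le(R+\log N)^C\left(\frac{\sqrt m}{N\,\mathrm{SNR}}+\sqrt{\frac{1+H}{N\,\mathrm{SNR}}}\right).\tag{9}$$

*Conversely, for every nonconstant $\mu$ there is a pair $(\tilde\mu,\tilde g)$ of range at most $R+1$ with the following property. For any estimator of $Z$, under at least one of $(\mu,\mathrm{identity})$ and $(\tilde\mu,\tilde g)$, the loss in Eq 8 is at least $cH/R^2$ with probability at least $c$.*

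The loss in Eq 8 is a sum over all $N$ trials. When $R$ is bounded, so is $H$, and the whole stabilized data set is recovered with polylogarithmic total squared error. For a fixed number of repeats, the logarithms can then be removed from Eq 9.

**Theorem 2.** *Under Eq 1, there is a constant depending only on $n$, $R$ and an upper bound on $b$ such that*

$$\mathrm E|\hat r^2_{\rm rank}-r^2_{\rm ER}|\le\frac{C(n,R,b)}{\sqrt m\ \mathrm{SNR}}.$$

### The best achievable accuracy

Fix $\nu$ and an SNR floor $0<s\le1$. Define

$$\mathcal R=\inf_T\sup_{\mu,g}\mathrm E|T-r^2_{\rm ER}|.$$

The supremum is over all strictly increasing $g$ and all $\mu$ with range at most $R$ and $\mathrm{SNR}\ge s$. The infimum is over all estimators, including those that use the response values and know $R$ and $s$. Put

$$s_*=\max\Big\{s,\frac1m\Big\},\qquad \zeta=\min\Big\{R,\ \frac R2+\frac{\log(1/s_*)}R\Big\},$$

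$$\Psi=\min\Big\{1,\ \frac{\sqrt m}{Ns}+\frac1{\sqrt{Ns}}+\frac{e^{\zeta^2/4}}{\sqrt N}\Big\}.\tag{10}$$

**Theorem 3.** *For all $m\ge3$, $n\ge2$, $R\ge4$, $0<s\le1$ and $\nu$,*

$$\frac{c\,\Psi}{b^3\min\{R^2,\log N\}^3}\ \le\ \mathcal R\ \le\ C(\log N)^C\,\Psi.$$

*The estimator $\hat r^2_{\rm rank}$ attains the upper bound. The lower bound holds even if $g$ is known to be infinitely differentiable with slope in $[1/2,1]$.*

For bounded $b$, the first two terms of Eq 10 give the minimax rate when $g$ is known, whatever the range. The third term is the price of not knowing it. For fixed $s$ this term has order $e^{R^2/16}/\sqrt N$. For fixed $n$ and $R$, Theorems 2 and 3 give $\mathcal R\asymp\min\{1,1/(s\sqrt m)\}$, so the price is only a constant factor.

**Corollary 4.** *Fix $\delta\in(0,1)$. Let $N\to\infty$ with $b$ bounded and $Ns\ge N^\delta\sqrt m$, and put*

$$R^*=\sqrt{2\log N}+\sqrt{2\log(Ns_*)}.$$

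*If $R\le(1-\delta)R^*$, the worst-case error of $\hat r^2_{\rm rank}$ tends to zero. If $R\ge(1+\delta)R^*$, then $\liminf\mathcal R>0$.*

### Comparison to prior methods

The corrections in [1–3], and the recent analysis of noise-ceiling estimators by Maier et al. [6], take the response scale as given.

Eq 3 is a penalized Box-Cox likelihood [4] with an unrestricted transform and a degrees-of-freedom correction. Flexible versions of that likelihood have used monotone splines [7] and quantile matching [8]. Without the added 1, Eq 4 is a symmetric matrix scaling problem, whose variational form is classical [9].

Rank inference under an unknown transform is well developed for a fixed number of regression parameters [10, 11] and for normal copulas [12]. Models with fixed effects have been treated using covariates that vary across repeats [13] or proportional hazards [14]. Bickel and Doksum [15] showed that estimating a parametric transform can greatly inflate the variance of regression coefficients when noise is small. Exponential dependence on the squared range also occurs in Poincaré constants of Gaussian mixtures [16], to which $H$ is analogous.

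We know of no earlier minimax rate or threshold for explained variance under Eq 1. The lower bounds for the first two terms of Eq 10 use standard arguments [17, 18]. The contributions are the third term and the analysis of the rank estimator.

## Discussion

### Summary

Under Eq 1, two repeats are enough to estimate explained variance without knowing the transform. For bounded range, repeats and standardized predictions, the rate is the same as if the transform were known. The worst-case cost grows like $e^{R^2/16}$ at a fixed SNR floor, and no estimator avoids it.

### SNR

When the transform must be learned, a high SNR does not guarantee an informative recording. The bottleneck $H$ also matters, and it can be reduced by including stimuli of intermediate effectiveness. For example, suppose that every level within the range of the tuning curve has a fraction $\epsilon$ of the expected responses within one noise standard deviation of it. Then Eq 7 gives $H\le1.1/\epsilon$.

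### Further work

Eq 1 describes continuous signals. Our upper bounds do not cover tied responses such as small spike counts, or noise that is non-Gaussian on every scale. A correct parametric family for $g$ may escape the lower bound by extrapolating across gaps. We have not optimized the powers of the logarithms, constructed confidence intervals, or tested the estimator on data.

## Materials and methods

### Assumptions and terminology

For the upper bounds, shift $\mu$ into $[0,R]^m$ and put $B=R+\log N$. We write $a\lesssim a'$ for $a\le B^Ca'$, and $\tilde O(a)$ for a quantity of absolute value $\lesssim a$. "With high probability" means with probability at least $1-N^{-3}$. We write $\bar\Phi$ for the standard normal upper tail and $\|x\|_A^2=x^TAx$.

We use Bernstein's inequality [19] in the following form. A sum of independent variables bounded by $M$, with total variance at most $W$, is within $\sqrt{2Wt}+2Mt$ of its mean except with probability $2e^{-t}$. Taking $t$ to be a large multiple of $B$ permits a union bound over $(BN)^C$ events.

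Divide $J=[-B,2B]$ into $\lceil3B^2\rceil$ equal cells $I_l=[z_l,z_{l+1}]$, and put $\Lambda_l=1+\lambda(z_l)$. On $J$, the logarithm of each $\varphi(z-\mu_i)$ has slope at most $2B$ in absolute value. These densities, and $1+\lambda$, therefore vary by at most a factor $e^2$ within a cell.

Let $Z_{(k)}$ be the order statistics of $Z$. For a vector $x$, put

$$h_x(z)=\sum_{k\le N-1:\ Z_{(k)}<z}x_k,$$

so that $h_x(Z_{ij})$ is the score of trial $ij$. The true gaps are $x^0_k=Z_{(k+1)}-Z_{(k)}$, and $(Ax^0)_k=S(Z_{(k)})$. We compare $\hat x$ with the unobservable gaps

$$x_k^*=\frac1{1+S(Z_{(k)})}.$$

The corresponding error functions are $\hat u(z)=h_{\hat x}(z)-z$ and $u^*(z)=h_{x^*}(z)-z$.

### An identity for the gaps

By Eq 4, $1/x^*_k-1/\hat x_k=(A(x^0-\hat x))_k$. Multiply by $\hat x_k-x_k^*$ and sum to get

$$\mathcal E:=\sum_k\frac{(\hat x_k-x_k^*)^2}{\hat x_kx_k^*}=(\hat x-x^*)^TA(x^0-\hat x).$$

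Expanding $\|x^0-x^*\|_A^2$ now gives

$$2\mathcal E+\|\hat x-x^*\|_A^2+\|\hat x-x^0\|_A^2=\|x^*-x^0\|_A^2.\tag{11}$$

The right side does not involve the estimator.

### Concentration

Let $F(z)=\#\{ij:Z_{ij}\le z\}$. Let $M_l$ count the trials for which the segment from $\mu_i$ to $Z_{ij}$ meets $I_l$.

**Lemma 5.** *Each of the following holds with high probability.*

(a) *All $|\varepsilon_{ij}|\le B$, so all $Z_{ij}$ lie in $J$.*

(b) *$M_l\lesssim\Lambda_l$ for every cell.*

(c) *$|F(z)-\mathrm EF(z)|+|S(z)-\lambda(z)|\lesssim\sqrt{1+\lambda(z)}$ for every $z\in J$.*

*Proof.* Part (a) follows from $B^2/2\ge8\log N$. A segment meets a cell at distance $d$ from $\mu_i$ with probability at most $e^{-d^2/2}$. Thus $\mathrm EM_l\le C\Lambda_l$, and Bernstein's inequality gives (b).

For (c), first fix $z$. Since $\bar\Phi(|t|)\le2\varphi(t)$, the variance of $F(z)$ is at most $2\lambda(z)$, and Bernstein's inequality applies.

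In $S(z)$, truncate each pair length at $2B$. This changes nothing under (a), and changes the mean by at most 1. Following Hoeffding [20], write the truncated sum as an average over matchings of the $n$ repeats into $\lfloor n/2\rfloor$ pairs, with each pair weighted by $n/(2\lfloor n/2\rfloor)$. Each matching gives a sum of independent terms in $[0,3B]$, with total variance at most $3B\lambda(z)$. By Jensen's inequality, the average obeys the same moment generating function bound, and hence the same Bernstein bound.

Apply these bounds on a grid of mesh about $1/N$. Each grid interval contains $\lesssim1$ responses with high probability. Crossing a response changes $F$ by 1 and $S$ by at most $2B$, while $\lambda$ and $\mathrm EF$ change by $O(1)$ across a grid interval. This extends the bounds to $J$. ∎

We work on these events in the next three subsections.

### Recovery of the stabilized responses

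Call a function $u$ *flat* if its oscillation on each cell $I_l$ is $\lesssim\Lambda_l^{-1/2}$. For such a function, put $w_i=u(z_l)$ when $\mu_i\in(z_l,z_{l+1}]$.

The difference $|u(Z_{ij})-w_i|$ is at most twice the sum of the oscillations on the cells met by the segment of trial $ij$. There are $\lesssim1$ cells, so Cauchy-Schwarz and Lemma 5(b) give

$$\sum_{ij}(u(Z_{ij})-w_i)^2\lesssim\sum_lM_l/\Lambda_l\lesssim1.\tag{12}$$

Up to a constant, $w_i=\sum_l(u(z_{l+1})-u(z_l))\mathbf 1\{\mu_i>z_{l+1}\}$. As an array over trials, the centered indicator of $\mu_i>z$ has squared norm $NG(z)(1-G(z))$. The triangle inequality therefore gives

$$n\sum_i(w_i-\bar w)^2\lesssim H.\tag{13}$$

It remains to show that $\hat u$ is flat.

**The function $u^*$ is flat.** On $I_l$ we have $1+S\gtrsim\Lambda_l$. This follows from Lemma 5(c) when $\Lambda_l$ exceeds a large power of $B$, and from $S\ge0$ otherwise. Hence

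$$\Big|\frac1{1+S}-\frac1{1+\lambda}\Big|\lesssim\Lambda_l^{-3/2}\quad\text{on }I_l.$$

The cell contains at most $M_l\lesssim\Lambda_l$ responses. For $a<a'$ in the cell, it follows that

$$h_{x^*}(a')-h_{x^*}(a)=\int_a^{a'}\frac{dF}{1+\lambda}+\tilde O(\Lambda_l^{-1/2}).$$

The error also absorbs the endpoint terms and the omitted term $k=N$, each of which is $O(1/\Lambda_l)$.

Write $dF=\lambda\,dz+d(F-\mathrm EF)$. The first part contributes $a'-a+O(1/\Lambda_l)$. The function $1/(1+\lambda)$ has size and total variation $O(1/\Lambda_l)$ on the cell. Integration by parts and Lemma 5(c) thus bound the second part by $\tilde O(\Lambda_l^{-1/2})$.

**The function $\hat u$ is flat.** The right side of Eq 11 is $n/(n-1)$ times the within-stimulus sum of squares of $u^*(Z_{ij})$. By Eq 12,

$$\mathcal E\lesssim1,\qquad\|\hat x-x^0\|_A\lesssim1.\tag{14}$$

Each term of $\mathcal E$ equals $\hat x_k/x^*_k+x^*_k/\hat x_k-2$. So $\hat x_k\le(\mathcal E+2)x_k^*\lesssim1/\Lambda_l$ whenever $Z_{(k)}\in I_l$. In particular, $\sum_k\hat x_k\lesssim1$. By Cauchy-Schwarz,

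$$\sum_{Z_{(k)}\in I_l}|\hat x_k-x_k^*|\le\Big(\mathcal E\sum_{Z_{(k)}\in I_l}\hat x_kx_k^*\Big)^{1/2}\lesssim\Lambda_l^{-1/2}.$$

Thus $\hat u-u^*$ is flat, and so is $\hat u$. Since $\hat Z_{ij}-Z_{ij}=\hat u(Z_{ij})$, Eqs 12 and 13 prove Eq 8.

### Error of the ratio

Regard arrays as vectors in $\mathbb R^N$. Let $\theta_{ij}=\mu_i-\bar\mu$, so that $|\theta|^2=N\,\mathrm{SNR}$. Let $\Pi_0$, $\Pi_1$ and $\Pi_2$ project onto the model direction, the between-stimulus contrasts and the within-stimulus contrasts.

After multiplication by $N$, the numerator and denominator of Eq 6 are the quadratic forms in $\hat Z$ with matrices

$$Q=\Pi_0-\frac{\Pi_2}{N-m}\qquad\text{and}\qquad Q=\Pi_1-\frac{(m-1)\Pi_2}{N-m}.$$

Both matrices annihilate constants and satisfy $\|Q\|\le1$, $\operatorname{tr}Q=0$ and $\operatorname{tr}Q^2\le2m$. If both forms are within $E$ of their values at $\theta$, then

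$$|\hat r^2_{\rm rank}-r^2_{\rm ER}|\le4E/|\theta|^2.\tag{15}$$

This follows by subtracting the ratios when $E\le|\theta|^2/2$, and from clipping otherwise.

The form $Z^TQZ$ has mean $\theta^TQ\theta$ and variance at most $4|\theta|^2+4m$. With Eq 15, this proves the known-transform upper bound stated after Theorem 3.

For the scores, Eqs 12 and 13 give $\hat Z=\theta+\varepsilon+w+e$ up to a constant, where $|e|\lesssim1$ and $|w|^2\lesssim H$. Here $w$ lies in the deterministic subspace $\mathcal W$ of arrays that depend only on the cell containing $\mu_i$. This subspace has dimension $\lesssim1$. Gaussian and chi-squared tail bounds give, with high probability,

$$|\theta^TQ\varepsilon|\lesssim|\theta|,\qquad|\varepsilon^TQ\varepsilon|+|Q\varepsilon|\lesssim\sqrt m,\qquad|\Pi_{\mathcal W}Q\varepsilon|\lesssim1.$$

Expanding the form yields

$$|\hat Z^TQ\hat Z-\theta^TQ\theta|\lesssim\sqrt m+|\theta|\sqrt{1+H}+1+H.$$

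If $1+H\le|\theta|^2$, Eq 15 gives Eq 9. Otherwise Eq 9 is trivial. The converse in Theorem 1 is proved after Lemma 6.

### Removing the logarithms

We now prove Theorem 2. In this subsection, constants may depend on $n$, $R$ and $b$.

**Reduction to a linear functional.** Put $\Delta_{ij}=\hat u(Z_{ij})-\hat u(0)$. Since $\lambda\ge N\varphi(R)$ on $[0,R]$, flatness and Eq 12 give $|\Delta|\lesssim1$. Hence

$$\hat Z^TQ\hat Z-Z^TQZ=2\Delta^TQZ+\tilde O(1).$$

The projections of $\varepsilon$ onto the constants and the model direction have norm $\lesssim1$ with high probability. Apart from these, $QZ$ has entries

$$\xi_{ij}=a_i+\alpha\varepsilon_{ij}+\beta\bar\varepsilon_i,\qquad\sum_ia_i=0,\tag{16}$$

with bounded deterministic coefficients. By Eq 15, it suffices to show that $|\sum\xi_{ij}\Delta_{ij}|$ has expectation $O(\sqrt N)$ on an event of probability $1-O(1/N)$.

**Replacing random weights by their means.** Let $\xi_{ij}$ be any function of the trials of stimulus $i$ that is bounded by a fixed polynomial in $\max_j|\varepsilon_{ij}|$. Define

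$$X_\xi(z)=\sum_{ij}\xi_{ij}\big(\mathbf 1\{Z_{ij}>z\}-\mathbf 1\{0>z\}\big).$$

Then $\sum\xi_{ij}\Delta_{ij}=\int_JX_\xi\,d\hat u$. We claim that for a deterministic $v$ with $|v|,|v'|\lesssim1$ on $J$, with high probability,

$$\int_Jv\,(X_\xi-\mathrm EX_\xi)\,d\hat u=\tilde O(N^{1/3}).\tag{17}$$

The expected number of nonzero terms in $X_\xi(z)$ is at most $C\lambda(z)$. For an increment over a distance at most $N^{-1/3}$ on one side of 0, it is at most $N^{2/3}$. Truncate at $\max_j|\varepsilon_{ij}|\le B$, apply Bernstein's inequality across stimuli, and use the grid argument of Lemma 5. Uniformly on $J$, the centered process is then $\tilde O(\sqrt{1+\lambda})$, and these increments are $\tilde O(N^{1/3})$. The same bounds hold after multiplication by $v$.

Split $J$ into $\lesssim N^{1/3}$ half-open pieces of length at most $N^{-1/3}$, each within one cell and on one side of 0. Freezing the integrand on each piece costs $\tilde O(N^{1/3})$ in total, because $\hat u$ has total variation $\lesssim1$. By flatness, each frozen piece contributes $\tilde O(1)$. This proves Eq 17.

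**Choice of a test function.** Return to $\xi$ from Eq 16, and put $\psi=\mathrm EX_\xi/\lambda$. We have

$$\mathrm EX_\xi(z)=n\sum_ia_i\big(\bar\Phi(z-\mu_i)-\mathbf 1\{z<0\}\big)+(\alpha+\beta/n)\lambda(z).$$

The indicators cancel because $\sum a_i=0$. Thus $\psi$ is smooth, with $|\psi|\le C$ and $|\psi'|\le C(1+|z|)$.

For a function $v$ with antiderivative $V(z)=\int_0^zv$, define

$$Pv(z)=\frac1{\lambda(z)}\sum_{ij}\operatorname{Cov}\big(V(Z_{ij}),\mathbf 1\{Z_{ij}>z\}\big).\tag{18}$$

This operator has the positive kernel $\lambda(z)^{-1}\sum_{ij}\operatorname{Cov}(\mathbf 1\{Z_{ij}>y\},\mathbf 1\{Z_{ij}>z\})$. It satisfies $P1=1$, so it is a Markov operator.

We use Harris's theorem in the form given in [21]. Suppose that $PL\le L/2+C_0$ for a function $L\ge0$. Suppose also that on $\{L\le5C_0\}$, the kernel dominates a fixed positive multiple of a probability measure. Then there is an invariant law $\pi$ with

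$$|P^k\psi-\pi\psi|\le C\gamma^k\|\psi\|_\infty(1+L).$$

Here $C$ and $\gamma<1$ depend only on the constants in these two conditions.

Take $L(z)=z^2$. The first condition follows from $|\mu_i|\le R$ and the identity

$$\operatorname{Cov}(\varepsilon^3/3,\mathbf 1\{\varepsilon>t\})=(t^2+2)\varphi(t)/3.$$

The second holds because the kernel is bounded below for bounded $z$ and $y\in[0,1]$, uniformly in $\mu$ and $m$. Therefore

$$v=\tfrac12\pi\psi+\sum_{k\ge0}(-1)^k(P^k\psi-\pi\psi)$$

solves $v+Pv=\psi$ and satisfies $|v|\le C(1+z^2)$. Differentiating Eq 18 gives $|v'|\le C(1+|z|^3)$.

**The estimating equation.** Put

$$v_k=v(Z_{(k)}),\qquad y^*_k=v_kx_k^*,\qquad y_k=V(Z_{(k+1)})-V(Z_{(k)}).$$

The increments of $h_{y^*}-V$ are integrals of $v\,du^*$, so integration by parts shows that this function is flat. By Eq 12, $\|y^*-y\|_A\lesssim1$. Using Eqs 4 and 14,

$$y^TA(\hat x-x^0)=\sum_kv_k\Big(\frac{x_k^*}{\hat x_k}-1\Big)+\tilde O(1)=\sum_kv_k\Big(1-\frac{\hat x_k}{x_k^*}\Big)+\tilde O(1).$$

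The two sums differ by at most $\mathcal E\max_k|v_k|$.

Let $S_V$ be Eq 5 with the residuals of $Z_{ij}$ replaced by those of $V(Z_{ij})$. Then $\mathrm ES_V=\lambda Pv$, and the left side above equals $\int_JS_V\,d\hat u$. Also,

$$\sum_kv_k\hat x_k/x_k^*=\int_Jv(1+S)(dz+d\hat u).$$

Rearranging gives

$$\int_J(S_V+vS)\,d\hat u=U+\tilde O(1),\qquad U=\sum_{ij}v(Z_{ij})-\int_{\mathbb R}vS\,dz.$$

The processes $S_V$, $S$ and $X_\xi$ all have the form covered by Eq 17. Moreover, $\mathrm E(S_V+vS)=\lambda(Pv+v)=\mathrm EX_\xi$. Therefore

$$\sum_{ij}\xi_{ij}\Delta_{ij}=U+\tilde O(N^{1/3}).$$

By Eq 5, applied to each stimulus, $U$ is a sum of $m$ independent centered terms. Their variances are bounded, so $\mathrm E|U|\le C\sqrt N$. This proves Theorem 2. ∎

### Stretching the response scale

**Lemma 6.** *Let $z\in[\min\mu_i,\max\mu_i]$, $t>0$ and $\tilde\mu_i=\mu_i+t\mathbf 1\{\mu_i>z\}$. There is a smooth increasing $\tilde g$, with slope in $[(1+2Rt)^{-1},1]$, such that the data laws under $(\mu,\mathrm{identity})$ and $(\tilde\mu,\tilde g)$ satisfy*

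$$\mathrm{TV}\le p:=n\sum_i\bar\Phi(|z-\mu_i|-1/R),\qquad\mathrm{KL}\le CR^2t^2\lambda(z).$$

*Proof.* Let $u$ be a smooth nondecreasing ramp from 0 at $z$ to 1 at $z+1/R$, with $u'\le2R$. Let $\tilde g$ be the inverse of $y\mapsto y+tu(y)$, and put $d_i=\mathbf 1\{\mu_i>z\}$.

Given the same noise, the two models produce the same response unless $Z_{ij}$ lies within the ramp or on its wrong side. The expected number of such trials is at most $p$. This proves the total variation bound.

Under the second model, one trial has density $(1+tu'(y))\varphi(y+tu(y)-\tilde\mu_i)$. Gaussian integration by parts gives $\mathrm E[\varepsilon u(Z)]=\mathrm Eu'(Z)$. The divergence for one trial is therefore

$$\mathrm E[tu'-\log(1+tu')]+\frac{t^2}2\mathrm E(u-d_i)^2\le\frac{t^2}2\mathrm E[u'^2+(u-d_i)^2].$$

The last integrand is at most $4R^2+1$, and it vanishes except on the trials just counted. Finally, $p\le C\lambda(z)$ because $|z-\mu_i|\le R$. ∎

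**The converse in Theorem 1.** Choose $z$ to attain at least half the supremum in Eq 7. Take $t=c/(R\sqrt{1+\lambda(z)})$, with $c$ small enough that Pinsker's inequality gives $\mathrm{TV}\le1/24$. The stabilized data are $Y$ under the first model and $Y+tu(Y)$ under the second.

Under the first model, a trial with $\mu_i\le z$ has $u=0$ with probability at least $1/2$. A trial with $\mu_i>z$ has $u=1$ with probability at least $2/5$. By Markov's inequality and independence, these events occur for at least a quarter and a fifth of the respective trials with probability at least $1/12$.

On that event, the two candidate arrays have squared distance, modulo constants, at least

$$t^2NG(z)(1-G(z))/20\ge cH/R^2.$$

Any estimate incurs at least a quarter of this loss against one of them. The total variation bound shows that this happens under the corresponding model with probability at least $1/48$ for one of the two. ∎

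### The minimax upper bound

The definition of $\zeta$ gives

$$s_*\varphi(R-\zeta)\le\varphi(\zeta),\quad\text{with equality if }\zeta<R.\tag{19}$$

Considering $z\le\zeta$ and $z>\zeta$ separately, we get $\varphi(z)+s_*\varphi(R-z)\ge\varphi(\zeta)$ on $[0,R]$.

Fix a level $z$ that splits the stimuli. By symmetry, suppose that the smaller group lies above it and has fraction $\epsilon\in[1/m,1/2]$. If at least half of this group is within distance 1 of $z$, the ratio in Eq 7 is at most $C$.

Otherwise $\mathrm{SNR}\ge\epsilon/4$, and hence $\mathrm{SNR}\ge\max\{s_*,\epsilon\}/4$. Since $\lambda(z)/N\ge\varphi(z)/2+\epsilon\varphi(R-z)$,

$$\frac{N\epsilon}{\lambda(z)\,\mathrm{SNR}}\le\frac8{\varphi(z)+s_*\varphi(R-z)}\le\frac8{\varphi(\zeta)}.$$

Thus $(1+H)/\mathrm{SNR}\le C/s+Ce^{\zeta^2/2}$. Insert this in Eq 9, and note that the failure probability $1/N$ is at most $\Psi$. If $R\le\sqrt{8\log N}$, then $B\le C\log N$ and the upper bound follows. For larger $R$, $\Psi=1$ and the bound is trivial. ∎

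### The minimax lower bound

We use Le Cam's inequality [18]: if two data laws have $\mathrm{TV}\le1/2$, the minimax error is at least a quarter of the difference between their targets. The condition $\mathrm{KL}\le1/2$ suffices.

**A family of tuning curves.** Let $K$ be a set of $\lceil ms/4\rceil$ stimuli. Its fraction lies in $[s_*/4,\min\{s_*,1/2\}]$, so its indicator has variance $\tau^2\in[s_*/8,s_*]$.

For a uniformly random $K$, the squared correlation between $\mathbf 1_K$ and $\nu$ has mean $1/(m-1)$. Changing the sign of $\nu$ if necessary, we can thus fix $K$ with correlation $\kappa\in[0,1/\sqrt2]$.

For $\mu=\eta\nu+D\mathbf 1_K$ with $\eta,D>0$, put $q=\eta/(D\tau)$. Direct calculation gives

$$\mathrm{SNR}\ge D^2\tau^2,\qquad r^2_{\rm ER}=1-\frac{1-\kappa^2}{1+2\kappa q+q^2},\qquad\frac{dr^2_{\rm ER}}{dq}\ge\frac q{16}\quad(q\le1).\tag{20}$$

**Third term of Eq 10.** Take

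$$\eta=\frac{\sqrt{s_*}}{4bR},\qquad D=R-\frac1R,\qquad z=\min\Big\{\zeta,\ R-\frac2R\Big\}.$$

The level $z$ separates $K$ from the other stimuli. Its distances from the lower and upper groups are at least $\zeta-3/R$ and $R-\zeta-3/R$. By Eq 19, $\lambda(z)\le CN\varphi(\zeta)$.

Apply Lemma 6 with $t=(c/R)\min\{1,e^{\zeta^2/4}/\sqrt N\}$. For small $c$, we have $\mathrm{KL}\le1/2$, and $\tilde g$ has slope in $[1/2,1]$. Both tuning curves have range at most $R$ and SNR at least $s$.

The stretch replaces $D$ by $D+t$. Both values of $q$ lie in $[1/(4bR^2),1]$, and they differ by at least $t/(4bR^3)$. By Eq 20,

$$\mathcal R\ge cb^{-2}R^{-6}\min\{1,e^{\zeta^2/4}/\sqrt N\}.$$

**Second term.** Let $g$ be the identity, $D=1.1\sqrt s/\tau$ and $\eta=\sqrt s/(8b)$. Compare $\eta$ with $\eta+\min\{\eta,N^{-1/2}\}$. Both curves have range at most 4 and SNR at least $s$, and $\mathrm{KL}\le1/2$. Eq 20 gives

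$$\mathcal R\ge cb^{-2}\min\{1,(Ns)^{-1/2}\}.$$

**First term.** Keep the first of these two curves, and call its explained fraction $\rho$. Eq 20 gives $\rho\ge c/b^2$. If $m<8/\rho$, the preceding bound already gives $\mathcal R\ge cb^{-3}\min\{1,\sqrt m/(Ns)\}$.

Otherwise, following [17], compare $\mu$ with $\mu+\gamma\omega$. Here $\omega$ has independent uniform signs and $\gamma^2=\min\{s,\sqrt m/N\}/100$. All these curves have range at most 4 and SNR in $[s,2s]$. The mixture has chi-squared divergence $\cosh(n\gamma^2)^m-1$ from the original law, so $\mathrm{TV}\le1/8$.

Define the quadratic form $f(a)=(\frac1m\sum\nu_ia_i)^2-\frac\rho m\sum(a_i-\bar a)^2$, which vanishes at $\mu$. Markov's inequality gives $f(\omega)\le-\rho/2$ with probability at least $1-4/(m\rho)\ge1/2$. Also,

$$f(\mu+\gamma\omega)+f(\mu-\gamma\omega)=2\gamma^2f(\omega).$$

By symmetry, the target therefore differs from $\rho$ by at least $d=\gamma^2\rho/(4s)$ with prior probability at least $1/4$.

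For an estimator $T$ with worst-case error $r$, consider the event $|T-\rho|\ge d/2$. It has probability at most $2r/d$ under $\mu$, and at least $1/4-2r/d$ under the mixture. Hence

$$r\ge d/32\ge cb^{-2}\min\{1,\sqrt m/(Ns)\}.$$

Together, the three bounds give $\mathcal R\ge cb^{-3}R^{-6}\Psi$. If $R$ exceeds $\max\{4,\sqrt{8\log N}\}$, apply this bound at that smaller range, where $\Psi$ already equals 1. This proves Theorem 3. The first two terms used only $g=\mathrm{identity}$, so they also hold when the transform is known. ∎

### The threshold

Put $L_1=\sqrt{2\log N}$ and $L_2=\sqrt{2\log(Ns_*)}$. The assumptions of Corollary 4 give $\delta L_1^2\le L_2^2\le L_1^2$.

Suppose that $R\le(1-\delta)R^*$. Then either $\zeta\le(1-\delta)L_1$ or $R-\zeta\le(1-\delta)L_2$. Eq 19 says that $L_1^2-\zeta^2\ge L_2^2-(R-\zeta)^2$, so in both cases $L_1^2-\zeta^2\ge\delta^2L_1^2$. Every term of Eq 10 is then polynomially small in $N$, and Theorem 3 gives consistency.

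Suppose instead that $R\ge(1+\delta)R^*$. In the family above, take

$$\eta=\frac{\delta\tau R^*}{8b},\qquad D=(1+\delta/2)R^*.$$

Apply Lemma 6 with $t=\delta R^*/4$ and $z=L_1+\delta R^*/4$. For large $N$, both curves satisfy the range and SNR constraints.

The lower group has at most $N$ trials, with means at least $L_1+3\delta R^*/16$ from $z$. The upper group has at most $Ns_*$ trials, with means at least $L_2+3\delta R^*/16$ from $z$. Hence $\mathrm{TV}\to0$.

The two values of $q$ are $\delta/(8b(1+\delta/2))$ and $\delta/(8b(1+3\delta/4))$. By Eq 20, the two targets stay a positive distance apart, and Le Cam's inequality proves Corollary 4. ∎
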